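# The Minimax Sample Complexity of Multi-Label Learning from Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-positive multi-label learning (SPMLL) usually replaces missing annotations by pseudo-labels. Suppose that each of the $c$ pseudo-labels of an instance is wrong with probability at most $\xi=(1-\beta)/2$, with arbitrary dependence on the instance and between labels. We prove that every class of Natarajan dimension $d$ can be learned to error $\epsilon$ with confidence $1-\delta$ from

$$O\left(\frac{d\log^2c}{\beta^3\epsilon}+\frac{d\log(1/\epsilon)+\log(1/\delta)}{\beta^2\epsilon}\right)$$

examples, even when the whole label vector must be predicted correctly. A matching lower bound holds for the Hamming loss whenever $\xi$ is bounded away from zero and $c\ge\beta^{-5}$. Earlier valid bounds for this problem grow linearly in $c$. The $O(\log c)$ bound stated by Liu et al. (2023) turns out to be unattainable by any learner.

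## 1. Introduction

In multi-label learning (MLL), an instance may carry any subset of $c$ labels. Complete annotation is expensive when $c$ is large, so SPMLL records just one positive label per instance (Cole et al., 2021; Xu et al., 2022). Most SPMLL methods fill in the rest with pseudo-labels.

Liu et al. (2023) asked when this succeeds. They introduced the *unreliability degree* $\xi$, the largest probability that a single pseudo-label is wrong. Their main result, Theorem 4.1, asserts that for every $\xi<1$, empirical risk minimization (ERM) learns a class of Natarajan dimension $d$ from

$$\frac4{\theta\epsilon}\Big(d\Big(\log(4d)+2c\log c+\log\frac1{\theta\epsilon}\Big)+\log\frac1\delta+1\Big),\qquad \theta=c\log\frac2{1+\xi},\tag{1}$$

examples. As a function of $c$, this is $O(\log c)$. However, the proof treats the $nc$ instance-label pairs as independent, and it controls only hypotheses that fit every pseudo-label. We show that the assertion fails. Established tools give $\widetilde O(dc/(\beta^2\epsilon))$ for $\beta=1-2\xi>0$, which is exponentially worse in $c$.

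This paper determines the correct rate. It makes two contributions.

- **Upper bound.** We construct a learner whose sample size grows as $\log^2c$. It needs no independence between the pseudo-labels of an instance, and it controls the subset loss, which dominates the Hamming loss.
- **Lower bound.** We match the upper bound simultaneously in $d,c,\beta,\epsilon$ and $\delta$. In particular, with many labels the cost of noise is $\beta^{-3}$, whereas in binary classification it is $\beta^{-2}$.

## 2. Related Work

The analysis of Liu et al. (2023) adapts the one of Liu & Dietterich (2014) for superset labels. For one label, $\xi<1/2$ is the noise condition of Massart & Nédélec (2006). MLL can be reduced to its $c$ binary coordinate classes (Raman et al., 2023). By (2) below these have VC dimension $O(dc)$, so the binary theory gives $\widetilde O(dc/(\beta^2\epsilon))$ at constant confidence. This is the best earlier bound that we know in these parameters. Proposition 4.3 shows that the coordinate classes can really have VC dimension linear in $c$.

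Multiclass theory has moved beyond uniform convergence. Brukhim et al. (2022) reduce the label space to short lists, Cohen et al. (2025) build such lists by multiplicative weights, and Pabbaraju (2026) obtains the optimal realizable rate. These results concern agreement with the observed class. They do not cover our model, where the true vector may never be observed once $\xi\ge1/c$.

We borrow the idea of alternating list construction with Natarajan counting from the first two of these papers. Our repeated halving resembles the doubly logarithmic bound of Constantinescu et al. (2019) in commutative algebra. The weight multipliers are in the spirit of the minimax e-variables of Grünwald et al. (2024). We also use random extraction and chaining (Dudley, 1978), selection by pairwise tests (Birgé, 1983), and the martingale conversion of Aden-Ali et al. (2023). The lower bound combines labels that identify the hypothesis (Daniely et al., 2015) with soft covering (Wyner, 1975; Han & Verdú, 1993).

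## 3. Preliminaries

### 3.1. Multi-Label Learning

Let $\mathcal Y=\{0,1\}^c$ with $c\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. True labels are given by an unknown $h^*\in\mathcal H$. The Hamming and subset risks are

$$\mathcal R_{\rm ham}(f)=\frac1c\sum_{j=1}^c\Pr\big(f^j(x)\ne h^{*j}(x)\big)\ \le\ \mathcal R_{\rm sub}(f)=\Pr\big(f(x)\ne h^*(x)\big).$$

A set of points is *Natarajan-shattered* if one can fix two distinct label vectors at each point so that $\mathcal H$ realizes every choice between them. The Natarajan dimension is the largest size of such a set. If it is at most $d$, where $1\le d\le n$, and at most $v$ label vectors are allowed at each of at most $n$ points, then the number of allowed patterns is at most

$$(en/d)^d\,v^{2d}\tag{2}$$

(Haussler & Long, 1995). Logarithms are natural, $\lesssim$ hides absolute constants, and the usual measurability is assumed.

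### 3.2. Single-Positive Multi-Label Learning with Pseudo-Labels

The learner receives $n$ independent copies of $(x,\gamma,l)$, where $\gamma$ is a positive label of $h^*(x)$ and $l\in\mathcal Y$ is a pseudo-label vector. The unreliability degree is at most $\xi$ if

$$\Pr\big(l^j\ne h^{*j}(x)\mid x\big)\le\xi\qquad\text{for all }x\text{ and }j.\tag{3}$$

A learner knows $\mathcal H$ and $\xi$. It may be randomized and may output a function outside $\mathcal H$.

Let $n^*(d,c,\xi,\epsilon,\delta)$ be the least $n$ such that every class of Natarajan dimension at most $d$ has a learner achieving $\mathcal R_{\rm ham}\le\epsilon$ with probability at least $1-\delta$, for every target and distribution satisfying (3).

## 4. Learning from Pseudo-Labels

### 4.1. The Unreliability Degree Condition

For $\beta=1-2\xi>0$, define

$$n_0(d,c,\beta,\epsilon,\delta)=\frac{d\log^2c}{\beta^3\epsilon}+\frac{d\log(1/\epsilon)+\log(1/\delta)}{\beta^2\epsilon}.$$

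**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have Natarajan dimension at most $d$, where $d\ge1$. Let $0\le\xi<1/2$ and $\epsilon,\delta\in(0,1)$. Then some learner, given $n\ge Cn_0$ examples satisfying (3), returns $\hat h$ such that $\mathcal R_{\rm ham}(\hat h)\le\mathcal R_{\rm sub}(\hat h)\le\epsilon$ with probability at least $1-\delta$.*

Section 5 describes the learner, and Appendix A.1 proves the theorem. The bound is optimal.

**Theorem 4.2.** *For every $\xi_0\in(0,1/2)$ there is $\kappa>0$ such that, whenever $\xi_0\le\xi<1/2$, $c\ge\beta^{-5}$ and $\epsilon,\delta\le\xi_0/64$,*

$$n^*(d,c,\xi,\epsilon,\delta)\ge\kappa\, n_0(d,c,\beta,\epsilon,\delta).$$

*The lower bound by the second term of $n_0$ holds for all $c\ge2$.*

Appendix A.2 contains the proof. It applies even when the law of $l$ depends only on the true label vector and is known to the learner. Some relation between $c$ and $\beta$ is necessary, because of the bound $\widetilde O(dc/(\beta^2\epsilon))$. For fixed $\xi\in(0,1/2)$, all $c\ge2$, and small $\epsilon,\delta$, the two theorems give

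$$n^*=\Theta_\xi\left(\frac{d\log^2c+d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$

The next statement explains why we assume $\xi<1/2$ and why we do not use ERM.

**Proposition 4.3.** *(a) If $\xi\ge1/2$, $\epsilon<1/4$ and $\delta<1/2$, then $n^*=\infty$.*

*(b) For $c\ge4$ there is a class of Natarajan dimension one on which, with $\xi=0$, some ERM needs $\Omega(c)$ examples to reach Hamming risk below $1/4$. One of its coordinate classes has VC dimension $\Omega(c)$.*

See Appendix A.3 for the proof. Together with Theorem 4.2, this shows that no learner attains (1) for any $\xi\in(0,1)$, and that ERM can violate (1) even at $\xi=0$.

### 4.2. The Positive Label Sampling Probability Condition

The second condition of Liu et al. (2023) is that $\Pr(\gamma=j\mid x)\ge\tau>0$ for every positive label $j$ of $x$. It reduces to the first.

**Corollary 4.4.** *Under this condition, $Cn_0(d,c,\tau/2,\epsilon,\delta)$ pairs $(x,\gamma)$ suffice for the conclusion of Theorem 4.1.*

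*Proof.* Set $l^\gamma=1$, and set every other coordinate to $1$ with probability $1/2-\tau/4$. A negative label is wrong with probability $1/2-\tau/4$. A positive label is wrong with probability at most $(1-\tau)(1/2+\tau/4)\le1/2-\tau/4$. Apply Theorem 4.1. ∎

We do not claim that this corollary is optimal.

## 5. The List-Halving Approach

Suppose that each point has a list of $e^{2\lambda}$ candidate label vectors. By (2), only $e^{O(d\lambda)}$ patterns remain. Noisy observations let us reweight these patterns and shorten the lists to $e^\lambda$, at the loss of about $d\log c/\beta^2$ points. About $\log c$ such steps are needed. A final comparison multiplies the number of lost points by $1/\beta$.

Assume $n\ge\max(d,32)$ and set

$$b=\beta/2,\quad J=\lceil\log_2(2c)\rceil,\quad R=\lceil8J/b^2\rceil,\quad t=\log(n^2/\delta),$$

$$\lambda_0=6\big(J^2/b+\log(en/d)+t/d\big),\quad \lambda_k=2^k\lambda_0,\quad M=d\lambda_0/b .$$

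Then

$$d\lambda_0+dJR+t/b\lesssim M.\tag{4}$$

Let $K_0,K_1,K_2$ be the least $k\ge0$ for which $\lambda_k$ is at least $R$, $\max(R,c)$ and $JR$, respectively. Let $\mathcal Q_b(y)$ be the set of laws on $\mathcal Y$ under which each coordinate differs from that of $y$ with probability at most $(1-b)/2$.

**A fixed-design problem.** We are given a set of *words* $\mathcal C\subseteq\mathcal Y^{I_1}$ of Natarajan dimension at most $d$, with $|I_1|\le n$. The target $h\in\mathcal C$ is unknown. There are four rounds, with index sets $I_1\supseteq\dots\supseteq I_4$. In round $a$ we are told $I_a$ and then observe $(l_i)_{i\in I_a}$. Conditionally on everything earlier, these observations are independent with laws in $\mathcal Q_b(h_i)$. All objects are restricted to the current index set.

Let $\operatorname{dist}(f,g)$ count the indices where $f$ and $g$ differ. Given lists $\Lambda_i\subseteq\mathcal Y$, a word $g$ *misses* at $i$ if $g_i\notin\Lambda_i$. Let $\mathcal C[U,\Lambda]$ consist of the restrictions to $U$ of the words that miss nowhere in $U$. By (2),

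$$|\Lambda_i|\le e^{\lambda_k}\text{ for all }i\in U\quad\Longrightarrow\quad|\mathcal C[U,\Lambda]|\le e^{3d\lambda_k}.\tag{5}$$

**Weights and lists.** We keep weights on *partial words*, whose entries lie in $\mathcal Y\cup\{*\}$. On visiting index $i$, let $\pi_i(y)$ be the fraction of weight on words with $f_i=y$, and record the lists

$$\Lambda_i^k=\{y:\pi_i(y)\ge e^{-\lambda_k}\},\qquad|\Lambda_i^k|\le e^{\lambda_k}.$$

A *$K$-update* then multiplies the weight of each $f$ with $f_i\ne*$ by $w_i(l_i,f_i)$, where $w_i$ is supplied by Lemma A.2 for $\pi_i$ and $K$. A *$K$-scan from $P$* starts with weights $P$, visits all indices in order, and makes a $K$-update at each.

**Algorithm 1.** Here $C_1,C_2$ are large absolute constants. Arbitrary choices follow fixed rules.

1. Hold the round-one observations fixed, and let $P_1$ be the output law of the following random procedure. Start with $U=I_1$ and $F=\mathcal C$. For $k=K_1-1$ down to $K_0$, make one pass:
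   - Put uniform probability weights on $F$.
   - Visit each $i\in U$ in order. With probability $1/(2J)$, *spend* $i$ by making a $k$-update there.
   - Delete the spent indices from $U$, and set $F=\mathcal C[U,\Lambda^k]$.

   Output a uniform element of $F$, padded with $*$. If $F$ is ever empty, output the all-$*$ word.
2. Make a $K_2$-scan from $P_1$. Let $P_2$ be the law obtained by choosing a uniform subset $U\subseteq I_2$ and then a uniform element of $\mathcal C[U,\Lambda^{K_2}]$, with the same padding conventions.
3. Put $K=K_0$ and make a $K$-scan from $P_2$. Let $m_k(g)$ count the misses of $g$ in $I_4$ against the resulting lists $\Lambda^k$. Define
$$\Gamma(g)=m_K(g)+\sum_{k=0}^K\sqrt{d\lambda_km_k(g)},\qquad G=\{g\in\mathcal C:\Gamma(g)\le C_1M\}.$$
4. For $y\ne y'$, let $z(l;y,y')$ be the average of $\mathbf 1(l^j=y^j)-\mathbf 1(l^j=y'^j)$ over the $j$ with $y^j\ne y'^j$. Put $z(l;y,y)=0$ and $T(f,g)=\sum_{i\in I_4}z(l_i;f_i,g_i)$. Output an $f\in G$ such that $T(f,g)>0$ for all $g\in G$ with $\operatorname{dist}(f,g)>C_2M/b$. If there is none, output any word.

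If $c<1/b$, skip rounds 1–3 and take $K=0$, $\Lambda_i^0=\mathcal Y$ and $G=\mathcal C$. In that case $|\mathcal Y|\le e^{\lambda_0}$ and $\Gamma\equiv0$.

The final classifier is a plurality vote over runs of Algorithm 1 in which the test point is hidden among unlabeled points. It is specified at the end of Appendix A.1.

## 6. Conclusion

Pseudo-labels guarantee learnability exactly when the bound on their unreliability degree is below $1/2$. At any fixed positive noise level below that threshold, the price of $c$ labels is $\Theta(\log^2c)$. Our learner is not computationally efficient. We have not determined the exact dependence on $\xi$ as $\xi\to0$, or on $\beta$ when $c<\beta^{-5}$.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

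Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

Cole, E., Mac Aodha, O., Lorieul, T., Perona, P., Morris, D., and Jojic, N. Multi-label learning from single positive labels. *CVPR*, 2021.

Constantinescu, A., Kahle, T., and Varbaro, M. Linear syzygies, hyperbolic Coxeter groups and regularity. *Compositio Mathematica*, 2019.

Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S. Multiclass learnability and the ERM principle. *JMLR*, 2015.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

Grünwald, P., de Heide, R., and Koolen, W. Safe testing. *JRSS B*, 2024.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

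Haussler, D. and Long, P. M. A generalization of Sauer's lemma. *J. Combin. Theory A*, 1995.

Liu, B., Xu, N., Lv, J., and Geng, X. Revisiting pseudo-label for single-positive multi-label learning. *ICML*, 2023.

Liu, L. and Dietterich, T. G. Learnability of the superset label learning problem. *ICML*, 2014.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

Raman, V., Subedi, U., and Tewari, A. A characterization of multioutput learnability. arXiv:2301.02729, 2023.

Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Xu, N., Qiao, C., Lv, J., Geng, X., and Zhang, M.-L. One positive label is sufficient: Single-positive multi-label learning with label enhancement. *NeurIPS*, 2022.

## A. Appendix

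### A.1. Proof of Theorem 4.1

The first two lemmas construct the multipliers. The next four analyze Algorithm 1.

**Lemma A.1.** *Fix a law $Q_0$ on $\mathcal Y$ and $a\ge0$. At most $4e^{2Ra}$ vectors $y$ admit some $Q\in\mathcal Q_{b/2}(y)$ with $\mathrm{KL}(Q\|Q_0)\le a$.*

*Proof.* Let $E_y$ be the event that, in every coordinate, a strict majority of $R$ independent draws agrees with $y$. These events are disjoint. Hoeffding's inequality gives $Q^R(E_y)\ge1-ce^{-Rb^2/8}\ge1/2$. By data processing,

$$Ra\ge\tfrac12\log\big(1/Q_0^R(E_y)\big)-\log2 .$$

Thus $Q_0^R(E_y)\ge e^{-2Ra}/4$ for each such $y$. ∎

**Lemma A.2.** *Let $\lambda_K\ge R$ and $s=s_K=bR/(8\lambda_K)$. Let $\pi$ be a sub-probability on $\mathcal Y$. Let $u(y)$ be the largest $\lambda_k$ with $0\le k\le K$ and $\pi(y)<e^{-\lambda_k}$, or $0$ if there is none. There is $w:\mathcal Y^2\to(0,\infty)$ such that*

$$\sum_y\pi(y)w(l,y)\le Z:=\sum_y\pi(y)+9e^{-\lambda_0/2}\qquad\text{for all }l,\tag{6}$$

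$$\mathbb E_{l\sim Q}\,w(l,y)^{-s}\le e^{-su(y)/(6R)}\qquad\text{for all }y\text{ and all }Q\in\mathcal Q_b(y).\tag{7}$$

*Proof.* Vectors with $\pi(y)=0$ do not enter (6). Give them a large constant multiplier and discard them.

Write $a(y)=u(y)/(6R)$ and $\Phi(w,P)=\mathbb E_P[e^{sa(y)}w(l,y)^{-s}]$. Here $w$ ranges over the convex set of positive functions satisfying (6). The law $P$ ranges over the compact polytope of joint laws $\rho(y)Q_y(l)$ with $Q_y\in\mathcal Q_b(y)$. The function $\Phi$ is continuous, convex in $w$ and linear in $P$. By Sion's minimax theorem, $\inf_w\max_P\Phi=\max_P\inf_w\Phi$. It therefore suffices to bound $\inf_w\Phi(w,P)$ by a number below $1$, uniformly in $P$.

Fix $P$, and let $Q_0$ be its $l$-marginal. For $\rho(y)>0$ put

$$A(y)=\sum_lQ_y(l)^{1-s}Q_0(l)^s\le1 .$$

Take $w(l,y)=ZP(y\mid l)/\pi(y)$, with $w=1$ when $Q_0(l)=0$. This satisfies (6) and is positive on the support of $P$. Mixing it with a vanishing amount of the constant $1$ makes it positive everywhere. By Hölder's inequality,

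$$\inf_w\Phi\le\sum_y\rho(y)^{1-s}\Big(\frac{\pi(y)e^{a(y)}A(y)^{1/s}}Z\Big)^s\le\Big(\frac1Z\sum_{y:\rho(y)>0}\pi(y)e^{a(y)}A(y)^{1/s}\Big)^s.\tag{8}$$

Call $y$ *exceptional* if $A(y)>e^{-sa(y)}$. Every other $y$ contributes at most $\pi(y)$ to the last sum.

An exceptional $y$ has $u(y)=\lambda_k$ for some $k$, and $A(y)\ge1-b/48$. Let $\widetilde Q=Q_y^{1-s}Q_0^s/A(y)$. We have $\widetilde Q\le((1-s)Q_y+sQ_0)/A(y)$ and $s\le b/8$. Hence, for each $j$,

$$\widetilde Q(l^j\ne y^j)\le\frac{(1-b)/2+b/8}{1-b/48}\le\frac12-\frac b4,$$

so $\widetilde Q\in\mathcal Q_{b/2}(y)$. The identity

$$-\log A(y)=(1-s)\mathrm{KL}(\widetilde Q\|Q_y)+s\,\mathrm{KL}(\widetilde Q\|Q_0)$$

gives $\mathrm{KL}(\widetilde Q\|Q_0)\le\lambda_k/(6R)$.

By Lemma A.1, at most $4e^{\lambda_k/3}$ exceptional vectors have $u(y)=\lambda_k$. Each contributes at most $e^{-5\lambda_k/6}$. Their total over all $k$ is at most $\sum_k4e^{-\lambda_k/2}\le8e^{-\lambda_0/2}$. So (8) is at most $(1-e^{-\lambda_0/2}/Z)^s<1$. ∎

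By (6), an update multiplies the total weight by at most $1+9e^{-\lambda_0/2}\le e^{d/n}$. Consequently, **the total weight in any scan or pass stays at most $e^d$.**

Call a law $P$ on partial words an *$(S,E)$-hint* if there is a law $\Pi$ such that:

- $\Pi$ is supported on words with $f_i\in\{h_i,*\}$ for all $i$;
- $\mathrm{KL}(\Pi\|P)\le S$;
- $q_i:=\Pi(f_i=h_i)\ge1/4$ for all but at most $E$ indices.

The law $\Pi$ is used only in the analysis. Restricting to fewer indices preserves the property.

**Lemma A.3.** *Let $\lambda_K\ge R$, and make a $K$-scan from an $(S,E)$-hint fixed before the current round. Let $u_i$ be the value $u(h_i)$ of Lemma A.2 for $\pi_i$. With probability at least $1-e^{-t}$,*

$$\sum_{i:\,q_i\ge1/4}u_i\le24R(S+d)+192\lambda_Kt/b .$$

*Proof.* Write $w_i=w_i(l_i,h_i)$, and let $W$ be the final weights. Jensen's inequality gives

$$d\ge\log\sum_fW(f)\ge\mathbb E_\Pi\log\frac{W(f)}{\Pi(f)}\ge\sum_iq_i\log w_i-S.$$

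By (7) and concavity, $\mathbb E[w_i^{-sq_i}\mid\text{past}]\le e^{-sq_iu_i/(6R)}$. Thus $\exp\big(s\sum_iq_i(u_i/(6R)-\log w_i)\big)$ has expectation at most one. By Markov's inequality, $\sum_iq_iu_i\le6R(S+d+t/s)$ with probability at least $1-e^{-t}$. Substitute the value of $s$. ∎

**Lemma A.4.** *With probability at least $1-3e^{-t}$, the target $h$ belongs to $G$.*

*Proof.* The claim is immediate if $c<1/b$, so assume $c\ge1/b$.

*Round 1.* Modify the random procedure so that it spends $i$ with certainty whenever $h_i\notin\Lambda_i^k$. Call these steps *forced*, and let $m$ be their total number. In the modified procedure, $h|_U$ always belongs to $F$. Let it output $h|_U$, padded with $*$, and let $\Pi$ be its output law given the observations.

Each index is spent at most once, and the decision to spend it does not use its own observation. So (7) applies conditionally at every spent step. In pass $k$, the conditional mean of $w_i(l_i,h_i)^{-s_k}$ is at most $e^{-b/48}$ at a forced step and at most $1$ at any other spent step.

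At the start of pass $k$, (5) gives $|F|\le e^{6d\lambda_k}$. For the first pass this uses the lists $\mathcal Y$. The total weight stays at most $e^d$, so the product of the target's multipliers during the pass is at most $e^{7d\lambda_k}$. There are at most $J$ passes, and $7d\lambda_ks_k\le bRd$. Therefore

$$\mathbb E\exp(bm/48-JbRd)\le1 .$$

Let $\bar m$ be the mean of $m$ given the observations. Jensen's and Markov's inequalities give, with probability at least $1-e^{-t}$,

$$\bar m\le48(JRd+t/b)\lesssim M.$$

Now hold the observations fixed and compare the two procedures. Each forced step costs $\log(2J)$ in relative entropy, and the final choice costs $\log|F|$. The chain rule and data processing yield

$$\mathrm{KL}(\Pi\|P_1)\le\bar m\log(2J)+3d\lambda_{K_0}\lesssim JM.$$

Also $q_i\ge1/2-\Pr(i\text{ is forced}\mid\text{observations})$, so at most $4\bar m$ indices have $q_i<1/4$. Hence $P_1$ is an $(O(JM),O(M))$-hint.

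*Round 2.* Since $\lambda_{K_2}\ge JR$, Lemma A.3 and (4) show that $h$ has $O(M)$ misses against $\Lambda^{K_2}$, except with probability $e^{-t}$. Let the new $\Pi$ output $h|_U$, where $U$ is a uniform subset of the indices at which $h$ does not miss. By (5),

$$\mathrm{KL}(\Pi\|P_2)\le O(M)\log2+3d\lambda_{K_2}\lesssim M.$$

Away from the misses, $q_i=1/2$. So $P_2$ is an $(O(M),O(M))$-hint.

*Round 3.* Apply Lemma A.3 with $K=K_0$. Except with probability $e^{-t}$, we have $\sum u_i\lesssim\lambda_KM$ after removing $O(M)$ indices. Let $m_k'$ count the misses of $h$ at scale $k$ among the remaining indices. Then

$$\sum_{k\le K}\lambda_km_k'\le2\sum u_i\lesssim\lambda_KM.$$

In particular $m_K'\lesssim M$. Since $m_k(h)\le m_k'+O(M)$, the Cauchy–Schwarz inequality gives

$$\Gamma(h)\lesssim M+\sqrt{(K+1)d\lambda_KM}.$$

If $K=0$, then $d\lambda_K\le M$. If $K>0$, then $2^K\le\lambda_K<2R\lesssim Jc^2$, so $(K+1)d\lambda_K\lesssim JdR\lesssim M$. In both cases $\Gamma(h)\le C_1M$ for a suitable $C_1$. ∎

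**Lemma A.5.** *Given lists of size at most $e^{\lambda_k}$, there is $V_k\subseteq\mathcal C$ with $|V_k|\le e^{8d\lambda_k}$ such that every word with $m$ misses is within distance $4m$ of $V_k$.*

*Proof.* For each $0\le m\le n$, choose a maximal family of words with at most $m$ misses and pairwise distances greater than $4m$. Let $v$ be its size. If $m=0$, then (5) bounds $v$.

If $m,v\ge1$, delete each index independently with probability $v^{-1/(2m)}$. A given word loses all its misses with probability at least $v^{-1/2}$. A given pair becomes identical with probability at most $v^{-2}$. The expected number of distinct miss-free restrictions is thus at least $\sqrt v-1/2$. By (5), $v\le e^{7d\lambda_k}$.

Take the union over $m$ and use $n+1\le(en/d)^d\le e^{d\lambda_k}$. ∎

**Lemma A.6.** *With probability at least $1-4e^{-t}$, Algorithm 1 errs at no more than $B:=C_2M/b$ indices of $I_4$.*

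*Proof.* Condition on the first three rounds and on $I_4$, and suppose $h\in G$. Fix the sets $V_0,\dots,V_K$ of Lemma A.5.

By the definition of $\mathcal Q_b$, we have $\mathbb ET(h,g)\ge b\operatorname{dist}(h,g)$. Put $X(g)=T(h,g)-\mathbb ET(h,g)$, so that $X(h)=0$. The difference $X(g)-X(g')$ is a sum of $\operatorname{dist}(g,g')$ independent centered terms, each with range at most $4$. By Hoeffding's inequality, the bound

$$|X(g)-X(g')|\le\sqrt{240\,d\lambda_k\operatorname{dist}(g,g')}$$

fails with probability at most $2e^{-30d\lambda_k}$. Apply it to $\{h\}\times V_0$ with $k=0$, and to $V_k\times V_{k+1}$ for each $k<K$. The total failure probability is at most $4\sum_ke^{-6d\lambda_k}\le e^{-t}$.

For $g\in G$, choose $g_k\in V_k$ within distance $4m_k(g)$ of $g$. The lists are nested, so $\operatorname{dist}(g_k,g_{k+1})\le8m_k(g)$. Moreover $|X(g)-X(g_K)|\le16m_K(g)$ always. Summing along $h,g_0,\dots,g_K,g$ gives

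$$T(h,g)\ge b\operatorname{dist}(h,g)-O\Big(\sqrt{d\lambda_0\operatorname{dist}(h,g)}+\Gamma(g)\Big).$$

Since $d\lambda_0=bM$ and $\Gamma(g)\le C_1M$, this is positive whenever $\operatorname{dist}(h,g)>B$, provided $C_2$ is large. Thus $h$ qualifies as an output. As $T(f,h)=-T(h,f)$, every qualifying $f$ is within distance $B$ of $h$. ∎

**Proof of Theorem 4.1.**

*Simulating the rounds.* Take $16r\le n$ independent examples. Condition on their instances, and let $\mathcal C$ be the restriction of $\mathcal H$ to them. In round $a$, *open* each index of $I_a$ with probability $1/2$. Give Algorithm 1 the pseudo-label at each opened index and an independent uniform vector at every other index. Let $I_{a+1}$ be the set of unopened indices.

The pseudo-labels in $I_a$ have not been used before. Each supplied coordinate is wrong with probability at most $\xi/2+1/4=(1-b)/2$. Hence Lemma A.6 applies.

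The number of indices never opened is $\mathrm{Bin}(16r,1/16)$. It equals its mode $r$ with probability at least $1/(n+1)$. Conditioned on this event, the algorithm makes more than $B$ errors on these indices with probability at most $4(n+1)e^{-t}$.

*The classifier.* Let $m=\lfloor n/32\rfloor$. Keep $30m$ pseudo-labeled examples. Form $z_1,\dots,z_{2m}$ by attaching independent uniform keys in $[0,1]$ to $2m$ further instances.

For $m<r\le2m$, *run $r$* performs the conditioned experiment above. It draws the opening pattern from its conditional law and puts $15r$ pseudo-labeled examples in the opened positions. It puts $z_1,\dots,z_r$, sorted by key, in the other positions. Let $e_r$ be its number of errors on $z_1,\dots,z_r$, and let $Z_r$ indicate an error on $z_r$.

Fix the pseudo-labeled examples and the internal randomness of all runs. Define $\hat h(x)$ as the most likely prediction at $x$ when $r$ is uniform and $z_r$ is replaced in run $r$ by $x$ with a uniform key. Put $p_r=\Pr(Z_r=1\mid z_1,\dots,z_{r-1})$. Wherever $\hat h$ is wrong, at least half of the vote is wrong. Hence

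$$\mathcal R_{\rm sub}(\hat h)\le\frac2m\sum_rp_r .$$

*Generalization.* We follow the argument of Aden-Ali et al. (2023). Run $r$ is symmetric in $z_1,\dots,z_r$. Given their unordered set and $z_{r+1},\dots,z_{2m}$, the variables $e_{r'}$ for $r'\ge r$ and $Z_{r'}$ for $r'>r$ are determined, and $Z_r$ has mean $e_r/r$.

A Bernoulli variable $Z$ of mean $p$ satisfies $\mathbb Ee^Z\le e^{2p}$ and $\mathbb Ee^{-Z}\le e^{-p/2}$. Conditioning backward and forward in $r$, respectively, gives

$$\mathbb E\exp\sum_r(Z_r-2e_r/r)\le1,\qquad\mathbb E\exp\sum_r(p_r/2-Z_r)\le1 .$$

Except with probability $(4m(n+1)+2)e^{-t}\le\delta$, every $e_r$ is at most $B$ and both exponents are at most $t$. Since $\sum_{m<r\le2m}1/r\le1$, we then have $\sum_rp_r\le4B+4t$. Using $\log n\le d\log(en/d)$, we obtain

$$\mathcal R_{\rm sub}(\hat h)\lesssim\frac{d\log^2c}{\beta^3n}+\frac{d\log(en/d)+\log(1/\delta)}{\beta^2n}.$$

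The term containing $\log(en/d)$ is a small multiple of $\epsilon$ once $n$ exceeds a large multiple of $d\log(e/(\beta\epsilon))/(\beta^2\epsilon)$. Because $\log(e/\beta)\le1/\beta$, the condition $n\ge Cn_0$ ensures this, and it also controls the other terms. ∎

### A.2. Proof of Theorem 4.2

The symbols of Section 5 are not used here. In every construction, coordinate $1$ is always positive and never corrupted, and $\gamma=1$. At least $c/2$ other coordinates form a *payload*. They repeat one bit, and noise flips them together. The *payload error* of a prediction is the fraction of these coordinates that it gets wrong.

Put

$$\chi=\frac{\beta^2}{\xi(1-\xi)}\le\frac{2\beta^2}{\xi_0}.$$

This is the $\chi^2$-divergence between $\mathrm{Ber}(1-\xi)$ and $\mathrm{Ber}(\xi)$, and it bounds their relative entropy. Below, $o(1)$ refers to $c\to\infty$ with $\xi_0$ fixed, uniformly over $\xi\ge\xi_0$ with $\beta^{-5}\le c$.

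**The construction.** Set

$$D=\Big\lfloor\frac{\log_2c}{20}\Big\rfloor,\quad q=\lceil\sqrt c\,\rceil,\quad s_j=2^j\lceil\beta^{-2}\rceil,\quad k=\frac{\xi_0\log c}{200\beta^2},\quad N=\Big\lfloor\frac{kD}{2\beta}\Big\rfloor,$$

and define $p$ by $(1-p)^D=1/(1+\beta)$. For large $c$ we have $N=\Theta_{\xi_0}(\beta^{-3}\log^2c)$ and

$$s_D\le2c^{0.45},\qquad e^{\chi k}\le c^{0.01},\qquad Np\le k/2,\qquad(1-p)^{-N}\le e^{k/2}.\tag{9}$$

Reserve $s_D$ blocks of $q$ coordinates for a *tag*. This uses $O(c^{0.95})$ coordinates. All others, apart from coordinate $1$, form the payload. The domain has $N^3$ points and carries the uniform distribution.

Take a rooted tree of depth $D$ in which each node at depth $j-1$ has $\lceil c^{s_j/10}\rceil$ children. Independently give each node $v$ at depth $j\ge1$:

- a set $A_v$ containing each domain point independently with probability $p$;
- a tag $t_v$ with one uniformly placed $1$ in each of the first $s_j$ blocks, and zeros elsewhere.

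A hypothesis consists of a bit $\sigma$ and a root-to-leaf path. A point is *masked* if it lies in $A_v$ for some $v$ on the path. A masked point has payload $1-\sigma$ and the tag of the shallowest such $v$. Every other point has payload $\sigma$ and the zero tag.

Noise flips the tag coordinates independently with probability $\xi$. Independently of this, it flips the payload with probability $\xi$ if the true tag is zero, and never otherwise. Thus (3) holds.

**Lemma A.7.** *If the tags $t_v$ are distinct, the class has Natarajan dimension at most one.*

*Proof.* Suppose that $x$ and $x'$ are shattered. Every label vector determines $\sigma$, so the four witnessing vectors share one value of $\sigma$. Only one vector with that value has the zero tag. Hence there are witnesses with tags $t_v$ at $x$ and $t_{v'}$ at $x'$.

Some hypothesis realizes both, so by symmetry we may assume that $v$ is $v'$ or an ancestor of it. Moreover, $v$ is the first node on the path to $v'$ whose set contains $x$. Every hypothesis with tag $t_{v'}$ at $x'$ passes through $v'$, and so has tag $t_v$ at $x$. One of the four combinations is therefore missing. ∎

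Choose the path uniformly. Let $\mu$ be the expected masked fraction of the domain. Let $\Delta$ be the total variation distance between the laws of $N$ examples under $\sigma=0$ and under $\sigma=1$.

**Lemma A.8.** *For large $c$, some choice of sets and distinct tags has $\Delta+\mu\le1/2-\xi_0/4$.*

*Proof.* Tags at different depths have different weights. There are at most $2^jc^{s_j/5}$ nodes at depth $j$. So a collision has probability at most $\sum_j4^jc^{-s_j/10}=o(1)$. Also

$$\mathbb E\mu=\frac\beta{1+\beta}\le\frac12-\frac{\xi_0}2.$$

It suffices to prove $\mathbb E\Delta=o(1)$. Indeed, $\Delta+\mu+\mathbf 1(\text{collision})$ then has mean at most $1/2-\xi_0/4$ for large $c$.

The $N$ sample points are distinct with probability at least $1-1/N$. Fix distinct points and fix $\sigma$. For $0\le j\le D$, define a law $P_j$ of their pseudo-labels as follows. Choose a uniform path down to depth $j$, and treat the points that it masks as in the true model. Every other point independently shows a noisy zero tag, and shows payload $\sigma$ with probability

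$$\alpha_j=(1-\xi)(1-p)^{D-j}.$$

Then $P_D$ is the true law. Since $\alpha_0=1/2$, the law $P_0$ does not depend on $\sigma$.

To compare $P_j$ with $P_{j-1}$, condition on the tree and the path down to depth $j-1$. Points already masked have the same law under both and are independent of the rest, so discard them. Let $Q_{A,t}$ be the law under $P_j$ at the remaining points when the next node masks the subset $A$ of them and has tag $t$.

Now $P_j$ is an average of $\lceil c^{s_j/10}\rceil$ independent copies of the random law $Q_{A,t}$. Since $\alpha_{j-1}=(1-p)\alpha_j$, the law $P_{j-1}$ is $\bar Q=\mathbb E_AQ_{A,0}$. By (9) and the Chernoff bound, $\Pr(|A|>k)\le e^{-k/6}$. We make two estimates for $|A|\le k$.

First, a random tag is nearly invisible. The blocks are independent. Within a block, two independent positions of the $1$ coincide with probability $1/q$. Hence

$$1+\chi^2\big(\mathbb E_tQ_{A,t}\,\big\|\,Q_{A,0}\big)=\Big(1+\frac{(1+\chi)^{|A|}-1}q\Big)^{s_j}=1+O(c^{-0.04}).$$

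It follows that

$$\mathrm{TV}\big(\mathbb E_{A,t}Q_{A,t},\bar Q\big)\le e^{-k/6}+O(c^{-0.02}).\tag{10}$$

Second, the average over children is close to its mean. Consider the second moment of $dQ_{A,t}/d\bar Q$ under $\bar Q$. Each payload in $A$ contributes a factor at most $1/\xi$, and each other payload contributes at most $1/(1-p)$. The tags contribute $(1+\chi)^{|A|s_j}$. By (9) and $s_j\ge\beta^{-2}$, the second moment is at most

$$\xi^{-k}e^{k/2}e^{\chi ks_j}\le e^{2k/\xi_0}c^{0.01s_j}\le c^{0.02s_j}.$$

Multiply each likelihood ratio by $\mathbf 1(|A|\le k)$. By independence of the children and the Cauchy–Schwarz inequality, the expected $L^1(\bar Q)$ distance between the average of these truncated ratios and their mean is at most $(c^{0.02s_j}/c^{0.1s_j})^{1/2}\le c^{-0.04}$. Removing the truncation adds at most $2e^{-k/6}$.

Together with (10), this gives $\mathbb E\,\mathrm{TV}(P_j,P_{j-1})=O(c^{-0.02}+e^{-k/6})$. Since $e^{-k/6}\le c^{-\xi_0/1200}$, the sum over the $D$ levels is $o(1)$. This holds for both values of $\sigma$, so $\mathbb E\Delta=o(1)$. ∎

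**Proof of Theorem 4.2.** We prove three lower bounds. Their maximum is at least a third of their sum.

*The term $d\log^2c/(\beta^3\epsilon)$, for large $c$.* Take the product of $d$ copies of the class of Lemma A.8 on disjoint domains. By Lemma A.7, its Natarajan dimension is at most $d$. Give each copy mass $\alpha/d$, where $\alpha=32\epsilon/\xi_0$. Put the remaining mass on a point with a fixed label. Choose the bits and paths independently and uniformly.

Suppose $n\le\xi_0dN/(8\alpha)$. A given copy receives more than $N$ examples with probability at most $\xi_0/8$. So the laws of the full sample under the two values of its bit $\sigma$ are within $\Delta+\xi_0/8$ in total variation.

On this copy, any learner therefore has expected payload error at least $(1-\Delta-\xi_0/8)/2$ against the constant $\sigma$. Against the true payload, its expected error is at least

$$(1-\Delta-\xi_0/8)/2-\mu\ge\xi_0/8 .$$

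The average $W\in[0,1]$ of these errors over the copies thus exceeds $\xi_0/16$ with probability at least $\xi_0/16>\delta$. In that event $\mathcal R_{\rm ham}\ge\alpha W/2>\epsilon$. Hence $n^*\ge\xi_0^2dN/(256\epsilon)$.

The other two terms follow from standard binary arguments and hold for all $c\ge2$. For them, all coordinates but the first form the payload, which is flipped with probability $\xi$.

*The term $d\log(1/\epsilon)/(\beta^2\epsilon)$.* Let $K=\lfloor1/(8\epsilon)\rfloor\ge16$. Take the uniform distribution on $d$ groups of $K$ points. In each group, exactly one uniformly chosen point has payload $1$. This class has Natarajan dimension $d$.

The sample carries at most $n\chi/(dK)$ nats about the chosen point of a given group. If $n\le dK\log K/(4\chi)$, Fano's inequality shows that any estimate of this point fails with probability at least $1/2$. A total payload error below $1$ on the group would identify the point. So, with probability at least $1/3$, more than a quarter of the groups have total error at least $1$. In that event $\mathcal R_{\rm ham}>1/(8K)\ge\epsilon$.

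*The term $\log(1/\delta)/(\beta^2\epsilon)$.* Take two hypotheses whose payloads differ at a single point of mass $5\epsilon$. No classifier has Hamming risk at most $\epsilon$ for both. The two sample laws have relative entropy at most $5\epsilon n\chi$. By the Bretagnolle–Huber inequality, the learner fails on one of them with probability at least $\frac14e^{-5\epsilon n\chi}$. Hence $n^*\ge\log(1/(4\delta))/(5\epsilon\chi)$.

Finally, suppose that $c\ge\beta^{-5}$ but $c$ is too small for Lemma A.8. Then $c$ and $1/\beta$ are bounded in terms of $\xi_0$, and the first bound follows from the second. ∎

### A.3. Proof of Proposition 4.3

(a) Take one instance and the two label vectors $(1,0,\dots,0)$ and $(1,1,\dots,1)$. Let $\gamma=1$ and $l^1=1$, and let the other pseudo-labels be fair bits. Both targets produce the same sample law. Every prediction has Hamming risk at least $(c-1)/(2c)\ge1/4$ for one of them. So for one target the learner fails with probability at least $1/2$.

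(b) This adapts an example of Daniely et al. (2015). Let $m=\lfloor c/2\rfloor-1$ and $\mathcal X=\{1,\dots,m\}$. For $A\subseteq\mathcal X$, with indicator vector $\mathbf 1_A\in\{0,1\}^m$, set

$$h_A(x)=\begin{cases}(1,\mathbf 1_A,1,\dots,1),&x\in A,\\(1,0,\dots,0),&x\notin A.\end{cases}$$

Any label vector other than the default identifies $A$, so the Natarajan dimension is one. The last coordinate shatters $\mathcal X$.

Take the target $h_\emptyset$, the uniform distribution, and no noise. Let $A$ be the set of unseen points. Then $h_A$ is an empirical risk minimizer, and its Hamming risk is at least $1/4$ whenever $n\le m/2$. ∎
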